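# A SHORT CONVERGENCE PROOF FOR A HYBRID ALGORITHM FOR SPLIT MIXED EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence of a hybrid algorithm of Husain and Singh in Hilbert spaces. Under their hypotheses, and provided the iterates are defined, the algorithm converges to a solution of a split mixed equilibrium problem which is a common fixed point of finitely many nonexpansive mappings. The proof consists of one inequality, one weak compactness argument and an induction. It needs no preliminary proof of boundedness, no asymptotic regularity and no lemma on real sequences. Two of the original hypotheses are not needed. The limit solves a variational inequality over the common solution set, but an example shows that it need not solve the hierarchical problem as literally defined by Husain and Singh.

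**Keywords.** Split mixed equilibrium problem; Hierarchical fixed point problem; Hybrid steepest descent method; Strong convergence.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J25, 49J40.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a bounded linear operator. A mapping $S$ is *nonexpansive* if it is $1$-Lipschitz, and $Fix(S)$ is its set of fixed points. For nonexpansive mappings $S_1,\dots,S_M$, put $\Xi=\bigcap_{j=1}^M Fix(S_j)$.

Given another mapping $U$, the *hierarchical fixed point problem* (see [14]) asks for $x^*\in\Xi$ with
$$\langle x^*-Ux^*,x^*-x\rangle\le0,\quad\forall x\in\Xi. \tag{1.1}$$
Given bifunctions $F$ on $C\times C$ and $G$ on $Q\times Q$ and mappings $f,g$, the *split mixed equilibrium problem* asks for $x^*\in C$ with $Ax^*\in Q$ and
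$$F(x^*,x)+\langle fx^*,x-x^*\rangle\ge0,\quad\forall x\in C, \tag{1.2}$$
$$G(Ax^*,y)+\langle gAx^*,y-Ax^*\rangle\ge0,\quad\forall y\in Q. \tag{1.3}$$
We write $\Phi$ for the solution set of (1.1) and $\Omega$ for that of (1.2)–(1.3).

In 2001, Yamada [18] introduced the hybrid steepest descent method for variational inequalities over fixed point sets. In 2014, Zhang and Yang [19] combined it with a viscosity term and a product of averaged mappings. Kazmi, Ali and Furkan [11] later obtained a weakly convergent method for hierarchical and split mixed equilibrium problems together.

In 2019, Husain and Singh [10, Theorem 3.1] proposed algorithm (3.1) below and asserted that it converges strongly to a point of $\Omega\cap\Phi$. Two points in that statement need care.

1. The symbol $\Phi$ is introduced in [10] as the solution set of (1.1), but the proof there takes $\Phi=\Xi$. With the first meaning the assertion is false (Section 4). We prove it with the second meaning, that is, with a limit in $\Omega\cap\Xi$.
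2. The mappings in [10] are given only on $C$ and $Q$, and the iterates can leave these sets (Remark 3.1). The statement therefore presupposes that the iteration is defined. We make this explicit, and also allow mappings on the whole spaces, for which it is automatic.

The argument in [10] establishes boundedness, then $x_{m+1}-x_m\to0$ through a lemma of Suzuki, then the vanishing of several residuals, and ends with a lemma on real sequences. It also has a gap: the derivation of its formula (3.14) uses its inequality (3.4) in the reverse direction. We know of no other proof of this particular theorem.

The shortest approach we know to theorems of this type goes back to Maingé [12]. It has four parts:

- (a) a proof that the iterates are bounded;
- (b) a recursive inequality for the distance to the expected limit;
- (c) an analysis of weak cluster points;
- (d) a convergence principle for real sequences.

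Part (d) is either Maingé's two-case argument together with Xu's lemma [17], or a lemma that packages such an argument, as in Saejung and Yotkaew [15], He and Yang [9], or recently Barros et al. [3, Lemma 3.1]. General convergence theorems for strongly quasi-nonexpansive sequences of operators are given in [2, 7].

In this paper, we remove (a) and replace (d) by a one-line induction. With $s_m$ the squared distance from $x_m$ to the expected limit, we show that there is $\kappa>0$ such that, for every $\varepsilon>0$,
$$s_{m+1}\le\max\{\varepsilon,\,(1-\kappa\alpha_m)s_m\}\quad\text{for all large }m. \tag{1.4}$$
At an index where (1.4) fails, the recursive inequality by itself bounds the iterate and makes all residuals small. A single weak cluster point then gives a contradiction.

The idea of looking only at indices where the distance does not decrease enough is due to Maingé [12], and the arguments of [3, 9, 15] are the closest to ours. Viewing a viscosity or steepest descent step as a step with a constant anchor comes from Suzuki [16] and Aoyama and Kimura [1]. Our contribution is the organization of the proof around (1.4), together with the decomposition (3.5), which yields all the residuals at once.

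## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. We use the Banach contraction principle and the following textbook facts [4]. Bounded sequences have weakly convergent subsequences. A nonempty closed convex set $K$ is weakly closed, and its metric projection $P_K$ is nonexpansive. A point $p\in K$ equals $P_Kx$ exactly when $\langle x-p,q-p\rangle\le0$ for all $q\in K$.

If $\bar a=\sum_i\lambda_ia_i$ is a convex combination, expanding the squares gives
$$\|\bar a-p\|^2+\sum_i\lambda_i\|a_i-\bar a\|^2=\sum_i\lambda_i\|a_i-p\|^2,\quad\forall p\in H. \tag{2.1}$$

**Definition 2.1.** Let $\eta,\theta>0$. A mapping $f$ is *$\eta$-strongly monotone* if $\langle fx-fy,x-y\rangle\ge\eta\|x-y\|^2$ on its domain. It is *$\theta$-inverse strongly monotone* if $\langle fx-fy,x-y\rangle\ge\theta\|fx-fy\|^2$ on its domain.

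**Assumption 2.1.** For all $x,y,z\in C$, the bifunction $F:C\times C\to\mathbb R$ satisfies:

- (i) $F(x,x)=0$;
- (ii) $F(x,y)+F(y,x)\le0$;
- (iii) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (iv) $F(x,\cdot)$ is convex and lower semicontinuous.

Under this assumption, for each $r>0$ and $x\in H$ there is exactly one $z\in C$ with
$$F(z,u)+\tfrac1r\langle u-z,z-x\rangle\ge0,\quad\forall u\in C \tag{2.2}$$
(see [6] and [8, Lemma 2.12]). This defines the resolvent $S_r^Fx=z$, which appears in the statement of the algorithm. We quote no other property of it.

The next two lemmas are known, and we prove them so that the whole argument is on the page. Lemma 2.1(a) is Browder's demiclosedness principle, and Lemma 2.1(c) is the usual estimate for split problems (cf. [13]). Lemma 2.2(b) is familiar for proximal gradient steps [5, Chapter 10]. It lets us work with one fixed resolvent parameter, a device also used in [20].

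**Lemma 2.1.** *Let $D\subseteq H$ be closed and convex, and let $T:D\to H$ be nonexpansive.*

- (a) *If $u_k\in D$, $u_k\rightharpoonup q$ and $u_k-Tu_k\to0$, then $q\in Fix(T)$.*
- (b) *$Fix(T)$ is closed and convex.*
- (c) *Let $L$ be a bounded linear operator from a Hilbert space into $H$. If $Lu\in D$, $Lp\in Fix(T)$, $\lambda>0$ and $e=TLu-Lu$, then*
$$\|u+\lambda L^*e-p\|^2\le\|u-p\|^2-\lambda(1-\lambda\|L\|^2)\|e\|^2.$$

*Proof.* With $B=I-T$, nonexpansiveness reads
$$\|Bu-Bq\|^2\le2\langle u-q,Bu-Bq\rangle,\quad\forall u,q\in D. \tag{2.3}$$

(a) We have $q\in D$. Putting $u=u_k$ in (2.3) and passing to the limit gives $\|Bq\|^2\le0$.

(b) Closedness follows from continuity. If $q$ is a convex combination of fixed points $u_1,u_2$, then $\|Bq\|^2\le2\langle q-u_i,Bq\rangle$ for $i=1,2$. The same convex combination of these inequalities gives $\|Bq\|^2\le0$.

(c) Applying (2.3) to $Lu$ and $Lp$ gives $2\langle u-p,L^*e\rangle\le-\|e\|^2$. Now expand the square. ∎

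**Lemma 2.2.** *Let $F$ satisfy Assumption 2.1, let $C\subseteq D\subseteq H$, and let $f:D\to H$ be $\theta$-inverse strongly monotone. Put $X_r=S_r^F(I-rf)$, and let $0<r'\le r\le2\theta$.*

- (a) *$X_r$ is nonexpansive, and $Fix(X_r)$ is the set of $x^*\in C$ satisfying (1.2).*
- (b) *$\|x-X_{r'}x\|\le\|x-X_rx\|$ for all $x\in D$.*

*Proof.* By (2.2), $y=X_rx$ means that $y\in C$ and
$$F(y,u)+\Big\langle u-y,\frac{y-x}{r}+fx\Big\rangle\ge0,\quad\forall u\in C.$$
Taking $y=x$ identifies $Fix(X_r)$. Now let $y=X_rx$ and $y'=X_{r'}x'$. Test the inequality for each of these points at the other one and add. By Assumption 2.1(ii),
$$\Big\langle y-y',\ \frac{x-y}{r}-\frac{x'-y'}{r'}-(fx-fx')\Big\rangle\ge0. \tag{2.4}$$

For $r'=r$, (2.4) and the Cauchy–Schwarz inequality give
$$\|y-y'\|^2\le\|x-x'-r(fx-fx')\|^2\le\|x-x'\|^2-r(2\theta-r)\|fx-fx'\|^2,$$
which proves (a).

For $x'=x$, put $d=x-y$ and $d'=x-y'$. Then (2.4) becomes
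$$r\|d'\|^2+r'\|d\|^2\le(r+r')\langle d,d'\rangle\le\tfrac{r+r'}2\big(\|d\|^2+\|d'\|^2\big).$$
Hence $(r-r')(\|d'\|^2-\|d\|^2)\le0$. This proves (b), the case $r'=r$ being trivial. ∎

## 3. Main Results

Fix closed convex sets $D_1,D_2$ with $C\subseteq D_1\subseteq H_1$ and $Q\subseteq D_2\subseteq H_2$. They serve as the domains of the mappings. The setting of [10] is $D_1=C$, $D_2=Q$.

**Theorem 3.1.** *Let $F$ and $G$ satisfy Assumption 2.1 on $C$ and $Q$, respectively. Let $f:D_1\to H_1$ and $g:D_2\to H_2$ be inverse strongly monotone with constants $\theta_1$ and $\theta_2$. Let $S_1,\dots,S_M:D_1\to D_1$ be nonexpansive, and suppose that $\Gamma:=\Omega\cap\Xi\ne\emptyset$. Let $V:D_1\to H_1$ be $l$-Lipschitz and $\eta$-strongly monotone, and let $U:D_1\to H_1$ be $\tau$-Lipschitz. Let the positive constants $\mu,\rho,\gamma$ satisfy*
$$\mu<\frac{2\eta}{l^2},\qquad\rho\tau<\zeta:=1-\sqrt{1-\mu(2\eta-\mu l^2)},\qquad\gamma\|A\|^2<1.$$
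*Let $\alpha_m,\beta_m\in(0,1)$ and $r_m,\varpi_m^j$ satisfy:*

- (i) *$\alpha_m\to0$ and $\sum_m\alpha_m=\infty$;*
- (ii) *$0<\liminf_m\beta_m\le\limsup_m\beta_m<1$;*
- (iii) *$0<r_m\le2\min\{\theta_1,\theta_2\}$ and $\liminf_m r_m>0$;*
- (iv) *$0<\xi_1\le\varpi_m^j\le\xi_2<1$ for some constants $\xi_1,\xi_2$.*

*Put $X_r=S_r^F(I-rf)$, $Y_r=S_r^G(I-rg)$ and $S_j^m=(1-\varpi_m^j)I+\varpi_m^jS_j$. Starting from $x_0\in D_1$, let*
$$\begin{cases}y_m=X_{r_m}x_m,\qquad w_m=Y_{r_m}Ay_m,\\ z_m=y_m+\gamma A^*(w_m-Ay_m),\\ x_{m+1}=\alpha_m\rho Ux_m+\beta_mx_m+[(1-\beta_m)I-\alpha_m\mu V]S_M^m\cdots S_1^mz_m.\end{cases} \tag{3.1}$$
*Suppose that the iteration is defined, that is, $x_m,z_m\in D_1$ and $Ay_m\in D_2$ for all $m$; this is automatic if $D_1=H_1$ and $D_2=H_2$. Then $\{x_m\}$ converges strongly to the unique $p\in\Gamma$ such that*
$$\langle\rho Up-\mu Vp,\,q-p\rangle\le0,\quad\forall q\in\Gamma. \tag{3.2}$$

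*Proof.* **Step 1. The point $p$.** Put $r=\inf_mr_m>0$. By Lemmas 2.2(a) and 2.1(b), the set
$$\Gamma=Fix(X_r)\cap A^{-1}\big(Fix(Y_r)\big)\cap\Xi$$
is closed and convex. The mapping $W=I-\mu V$ satisfies
$$\|Wx-Wy\|^2\le(1-2\mu\eta+\mu^2l^2)\|x-y\|^2=(1-\zeta)^2\|x-y\|^2.$$
Put $\kappa=(\zeta-\rho\tau)/2\in(0,\frac12]$. Then $P_\Gamma(W+\rho U)$ is a $(1-2\kappa)$-contraction of $\Gamma$. Its unique fixed point $p$ is the unique solution of (3.2). Write
$$v=\rho Up-\mu Vp,\qquad s_m=\|x_m-p\|^2.$$

**Step 2. The basic inequality.** Put $u_m^0=z_m$, $u_m^j=S_j^mu_m^{j-1}$ and $t_m=u_m^M$. Define the residuals
$$e_m^0=w_m-Ay_m,\qquad e_m^j=S_ju_m^{j-1}-u_m^{j-1}\quad(1\le j\le M),$$
so that
$$u_m^0=y_m+\gamma A^*e_m^0,\qquad u_m^j=u_m^{j-1}+\varpi_m^je_m^j. \tag{3.3}$$
Lemma 2.2(a) gives $\|y_m-p\|^2\le s_m$. Apply Lemma 2.1(c) to each step in (3.3), first with $(T,L)=(Y_{r_m},A)$ and then with $(T,L)=(S_j,I)$. With $c=\min\{\gamma(1-\gamma\|A\|^2),\ \xi_1(1-\xi_2)\}>0$, we obtain
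$$\|t_m-p\|^2\le s_m-c\sum_{j=0}^M\|e_m^j\|^2. \tag{3.4}$$

Put $\delta_m=1-\alpha_m-\beta_m$. By (i) and (ii), there are $b>0$ and $m_0$ with $\beta_m,\delta_m\ge b$ for $m\ge m_0$. For such $m$, the last line of (3.1) expresses $\hat x_m:=x_{m+1}-\alpha_mv$ as the convex combination
$$\hat x_m=\alpha_ma_m+\beta_mx_m+\delta_mt_m,\qquad a_m:=p+(Wt_m-Wp)+\rho(Ux_m-Up). \tag{3.5}$$
By Step 1 and (3.4), $\|a_m-p\|\le(1-2\kappa)\|x_m-p\|$, so $\|a_m-p\|^2\le(1-2\kappa)s_m$. Hence (2.1) and (3.4) give
$$\|\hat x_m-p\|^2+bE_m\le(1-2\kappa\alpha_m)s_m,$$
where
$$E_m=\|x_m-\hat x_m\|^2+\|t_m-\hat x_m\|^2+c\sum_{j=0}^M\|e_m^j\|^2.$$
Since $\|\hat x_m-p\|^2\ge s_{m+1}-2\alpha_m\langle v,x_{m+1}-p\rangle$, it follows that
$$s_{m+1}+bE_m\le(1-2\kappa\alpha_m)s_m+2\alpha_m\langle v,x_{m+1}-p\rangle,\quad\forall m\ge m_0. \tag{3.6}$$

**Step 3. Proof of (1.4).** Suppose that, for some $\varepsilon>0$, inequality (1.4) fails on an infinite set $K$ of indices $m\ge m_0$. For $m\in K$ we have $s_{m+1}>\varepsilon$ and
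$$(1-2\kappa\alpha_m)s_m\le(1-\kappa\alpha_m)^2s_m\le(1-\kappa\alpha_m)s_{m+1}.$$
Thus (3.6) becomes
$$\kappa\|x_{m+1}-p\|^2+\frac{bE_m}{\alpha_m}\le2\langle v,x_{m+1}-p\rangle,\quad\forall m\in K. \tag{3.7}$$
By the Cauchy–Schwarz inequality, (3.7) gives first $\|x_{m+1}-p\|\le2\|v\|/\kappa$ and then $bE_m\le4\alpha_m\|v\|^2/\kappa$. Passing to an infinite subset of $K$, and taking all limits along it, we may therefore assume that
$$x_{m+1}\rightharpoonup q,\qquad E_m\to0.$$

Since $\alpha_m\to0$, we get $\hat x_m\rightharpoonup q$. Since $E_m\to0$, we get $x_m\rightharpoonup q$, $x_m-t_m\to0$ and $e_m^j\to0$ for each $j$. By (3.3), each of $y_m,u_m^0,\dots,u_m^M=t_m$ differs from $x_m$ by a sequence tending to $0$ in norm. In particular, $u_m^j\rightharpoonup q$ and $Ay_m\rightharpoonup Aq$. By Lemma 2.2(b),
$$\|x_m-X_rx_m\|\le\|x_m-y_m\|\to0,\qquad\|Ay_m-Y_rAy_m\|\le\|e_m^0\|\to0.$$
Also $S_ju_m^{j-1}-u_m^{j-1}=e_m^j\to0$. Lemma 2.1(a), applied to $X_r$, $Y_r$ and each $S_j$, shows that $q\in\Gamma$. Now (3.7) and (3.2) give
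$$0<\kappa\varepsilon\le2\langle v,q-p\rangle\le0,$$
a contradiction.

**Step 4. Convergence.** Given $\varepsilon>0$, choose $k$ such that (1.4) holds for all $m\ge k$. By induction,
$$s_n\le\max\Big\{\varepsilon,\ s_k\prod_{m=k}^{n-1}(1-\kappa\alpha_m)\Big\},\quad\forall n>k.$$
The product tends to $0$ because $\sum_m\alpha_m=\infty$. Hence $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. ∎

**Remark 3.1.** Theorem 3.1 contains [10, Theorem 3.1], read with $\Phi=\Xi$ as in its proof. Since the solutions of (1.1) lie in $\Xi$, our assumption $\Gamma\neq\emptyset$ holds under either reading. The hypotheses of [10] that $G$ is upper semicontinuous and that $|\varpi_{m+1}^j-\varpi_m^j|\to0$ are not used, and the endpoint $r_m=2\min\{\theta_1,\theta_2\}$ is allowed.

That the iteration is defined does not follow from the other hypotheses. Take $H_1=H_2=\mathbb R$, $C=Q=[1,\infty)$, $F=G=0$ and $f=g=0$. Let $A,S_j,U,V$ be identity mappings, with $l=\eta=\tau=\mu=1$ and $\rho=\frac12$. Then $x_0=1$ gives $x_1=1-\alpha_0/2\notin C$.

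We record two consequences. The first is a case in which the limit does solve (1.1).

**Corollary 3.1.** *In Theorem 3.1, suppose also that $V=I$, $\rho=\mu$ and $\Omega\cap\Phi\ne\emptyset$, where $\Phi$ is the solution set of (1.1). Then $\{x_m\}$ converges strongly to a point of $\Omega\cap\Phi$.*

*Proof.* Here $\rho U-\mu V=\mu(U-I)$. Any point of $\Omega\cap\Phi$ therefore solves (3.2), so it equals $p$. ∎

The second concerns the split monotone variational inclusion of Moudafi [13].

**Corollary 3.2.** *Let $D_i=H_i$, and let $N_i:H_i\to2^{H_i}$ be maximal monotone $(i=1,2)$. Theorem 3.1 remains true if $S_r^F$ and $S_r^G$ are replaced by $(I+rN_1)^{-1}$ and $(I+rN_2)^{-1}$, and $\Omega$ by*
$$\{x\in H_1:\ 0\in fx+N_1x,\ \ 0\in gAx+N_2Ax\}.$$

*Proof.* These resolvents are single-valued and everywhere defined by Minty's theorem [4]. The bifunctions entered the proof only through Lemma 2.2. Now $y=X_rx$ means $(x-y)/r-fx\in N_1y$. This identifies $Fix(X_r)$ and gives (2.4) by monotonicity, so the proof of Lemma 2.2 applies. The same holds for $Y_r$. ∎

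## 4. A Numerical Example

The following example can be computed exactly. Let $H_1=C=\mathbb R^2$, $H_2=Q=\mathbb R$, $F=G=0$ and $M=1$. For $x=(x',x'')$, put
$$Ax=x',\quad fx=(x',0),\quad g=I,\quad S_1x=(0,x''),\quad V=I,\quad Ux=(0,2).$$
We may take $\theta_1=\theta_2=l=\eta=\tau=\mu=1$, so that $\zeta=1$. Choose
$$\rho=\gamma=\beta_m=\tfrac12,\qquad\alpha_m=\tfrac1{m+2},$$
and arbitrary sequences $r_m\in[1,2]$ and $\varpi_m^1\in[\frac13,\frac23]$. Then $\Omega=\Xi=\{0\}\times\mathbb R$, and the solution of (3.2) is $p=(0,1)$.

Algorithm (3.1) becomes
$$x'_{m+1}=\Big[\tfrac12+\big(\tfrac12-\alpha_m\big)(1-\varpi_m^1)(1-r_m)\big(1-\tfrac{r_m}2\big)\Big]x'_m,\qquad x''_{m+1}=\alpha_m+(1-\alpha_m)x''_m.$$
The bracket lies in $[0,\frac12]$, so
$$|x'_m|\le2^{-m}|x'_0|,\qquad x''_m=1+\frac{x''_0-1}{m+1}.$$
Thus $x_m\to p$, however $r_m$ and $\varpi_m^1$ oscillate.

For $r_m=1$ and $\varpi_m^1=\frac12$, every hypothesis of [10, Theorem 3.1] holds. The solution set of (1.1) is $\{(0,2)\}$, which is contained in $\Omega$. Yet $x_0=(1,0)$ gives
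$$x_m=\Big(2^{-m},\frac m{m+1}\Big)\to(0,1).$$
So that theorem is false if $\Phi$ is read as the solution set of (1.1).

## 5. Conclusion

Under the hypotheses of Theorem 3.1, the Husain–Singh iteration, whenever it is defined, converges strongly to the solution of the variational inequality (3.2) over $\Omega\cap\Xi$. The proof rests on the fact that every sufficiently late step either reduces the squared distance to this point by the factor $1-\kappa\alpha_m$ or ends close to it. This makes separate arguments for boundedness and asymptotic regularity unnecessary, and reduces the final step to an induction.

## References

[1] K. Aoyama, Y. Kimura, A note on the hybrid steepest descent methods, arXiv:1101.0881.

[2] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014), Article ID 17.

[3] P. Barros, R. Behling, V. Guigues, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

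[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[5] A. Beck, First-Order Methods in Optimization, SIAM, Philadelphia, 2017.

[6] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123–145.

[7] A. Cegielski, S. Reich, R. Zalas, Regular sequences of quasi-nonexpansive operators and their applications, SIAM J. Optim. 28 (2018), 1508–1532.

[8] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[9] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013 (2013), Article ID 942315.

[10] S. Husain, N. Singh, A hybrid iterative algorithm for a split mixed equilibrium problem and a hierarchical fixed point problem, Appl. Set-Valued Anal. Optim. 1 (2019), 149–169.

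[11] K.R. Kazmi, R. Ali, M. Furkan, Krasnoselski-Mann type iterative method for hierarchical fixed point problem and split mixed equilibrium problem, Numer. Algorithms 77 (2018), 289–308.

[12] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.

[13] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150 (2011), 275–283.

[14] A. Moudafi, P.-E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, Fixed Point Theory Appl. 2006 (2006), Article ID 95453.

[15] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742–750.

[16] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342–352.

[17] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. (2) 66 (2002), 240–256.

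[18] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504, North-Holland, Amsterdam, 2001.

[19] C. Zhang, C. Yang, A new explicit iterative algorithm for solving a class of variational inequalities over the common fixed points set of a finite family of nonexpansive mappings, Fixed Point Theory Appl. 2014 (2014), Article ID 60.

[20] Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, preprint, arXiv:2612.42517.
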